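# Robust Score Matching with Optimal Nodewise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwank, McCormack and Drton (2025) proved a support recovery guarantee for score matching with contaminated data, assuming irrepresentability and finite second moments. In a pairwise interaction model with $m$ variables, their result typically needs of order $m^3$ observations and tolerates a corrupted fraction $\varepsilon$ of order $m^{-3}$. Under the same two assumptions, we give an estimator that selects no false edges and has entrywise error of order
$$\sqrt{\log(m)/n}+\min\{\sqrt\varepsilon,\ d\varepsilon\},$$
where $d$ is the degree. The guarantee holds once $n\gtrsim\log m$ and allows a constant fraction of adversarial outliers, whatever the degree. The dependence on $\varepsilon$ becomes linear through a bounded, exactly unbiased version of the score matching equations that involves no normalizing constant. Our theorem makes assumptions only on the node being estimated, and under these assumptions its rate is minimax optimal.

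## 1 Introduction

Graphical models are often fitted to data with more variables than observations. Outliers are hard to spot in such data, so one would like estimators whose tolerance for them does not shrink with the dimension. We study this question for pairwise interaction models, the exponential families with densities
$$p(\mathbf x\mid\boldsymbol\Theta,\boldsymbol\eta)\ \propto\ \exp\Big(-\sum_{1\le j\le k\le m}\Theta_{jk}\,t_{jk}(x_j,x_k)-\sum_{j=1}^m\eta_j\,t_j(x_j)\Big),\qquad \mathbf x\in\mathcal X. \tag{1}$$
The nonzero off-diagonal entries of the symmetric matrix $\boldsymbol\Theta$ are the edges of the graph.

Score matching (Hyvärinen, 2005) avoids the normalizing constant in (1). Its loss is a quadratic whose coefficients are the means of a random matrix $\boldsymbol\Gamma(\mathbf x)$ and a random vector $\mathbf g(\mathbf x)$. Lin et al. (2016) and Yu et al. (2019) analyzed its $\ell_1$-penalized form for clean data. Schwank et al. (2025) estimate the two means by the geometric median of means (Minsker, 2015). Their main result, Theorem 4.3, covers contaminated data, but its bounds involve the sum of the variances of all entries of $\boldsymbol\Gamma(\mathbf x)$. There are about $m^3$ such entries. The authors raise the question of sharpening this guarantee.

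This paper sharpens it in three respects, shown in the table. Here $1-\delta$ is the confidence level, $L\asymp\log(m/\delta)$, and entrywise variances and the other model constants are taken to be of order one.

| Result | Requirement | Entrywise error |
|---|---|---|
| Schwank et al. (2025) | $d^2m^3\big(\varepsilon+\frac{\log(1/\delta)}n\big)\lesssim1$ | $m^{3/2}\sqrt{\varepsilon+\log(1/\delta)/n}$ |
| Known tools combined (Section 2.2) | $d^2(\varepsilon+L/n)\lesssim1$ | $\sqrt{L/n}+\sqrt\varepsilon$ |
| Theorem 4.2 | $\varepsilon+L/n\le1/4$ | $\sqrt{L/n}+\min\{\sqrt\varepsilon,d\varepsilon\}$ |

The dimension enters only logarithmically, and the degree disappears from the requirement. Most importantly, the error is linear in $\varepsilon$ when $\varepsilon$ is small. A general-purpose robust mean estimator cannot deliver this, because under a variance bound its worst-case error is at least of order $\sqrt\varepsilon$ (Diakonikolas and Kane, 2023). We use instead that each score matching equation is the derivative of a log-density along an explicit flow.

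Section 2 collects background. Section 3 constructs the bounded estimating function and bounds its error under contamination. Section 4 contains the estimator and the main theorem, and Section 5 gives lower bounds. All proofs are in the appendix.

**Notation:** For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The largest absolute row sum of a matrix is $\|\cdot\|_{\infty,\infty}$. The support of a vector is $S(\cdot)$, and $\partial_j$ is the derivative in $x_j$. Expectations are under the true density $p_0$, and $\|w\|_P=(\mathrm E\,w^2)^{1/2}$.

## 2 Preliminaries

### 2.1 Generalized score matching

Let $\mathcal X=I^m$ with $I=\mathbb R$ or $I=(0,\infty)$. As in Yu et al. (2019) and Schwank et al. (2025), we estimate $\Theta_{jk}$ and $\Theta_{kj}$ as separate parameters. The loss then splits into one block per node. **We fix a node $j$ and suppress it in the notation.**

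The block parameter is $\boldsymbol\theta=(\Theta_{j1},\dots,\Theta_{jm},\eta_j)\in\mathbb R^{m+1}$, with true value $\boldsymbol\theta_0$ and support $S=S(\boldsymbol\theta_0)$. Regard $t_{jk}=t_{kj}$ as a function of $\mathbf x$. Put $\phi_k=-\partial_jt_{jk}$ for $k\le m$ and $\phi_{m+1}=-\partial_jt_j$, so that $\partial_j\log p_0=\boldsymbol\theta_0^\top\boldsymbol\phi$. For a weight function $h\ge0$, let
$$F_k=h\phi_k,\qquad \Gamma_{kl}(\mathbf x)=F_k\phi_l,\qquad g_k(\mathbf x)=-\partial_jF_k .$$
The gradient of the loss for one observation has coordinates
$$\psi_k(\mathbf x;\boldsymbol\theta)=(\boldsymbol\Gamma(\mathbf x)\boldsymbol\theta-\mathbf g(\mathbf x))_k=F_k\,\boldsymbol\theta^\top\boldsymbol\phi+\partial_jF_k .$$

Score matching rests on an integration by parts, for which we assume the following.

**(A1)** For fixed $\mathbf x_{-j}$, the statistics are continuously differentiable in $x_j$, each $F_k$ is locally Lipschitz in $x_j$, and $p_0F_k\to0$ at both ends of $I$.

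We set $\partial_jF_k=0$ where $F_k=0$ or the derivative does not exist. This is a modification on a null set. The moment assumption of Schwank et al. (2025) is that the entries of $\boldsymbol\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$ have finite variance. We name the corresponding bounds.

**(A2)** For all $k,l$ we have $\operatorname{Var}\Gamma_{kl}\le\sigma_\Gamma^2$, $\operatorname{Var}g_k\le\sigma_g^2$ and $\mathrm E\,\Gamma_{kl}^2\le\nu^2$, where $0<\sigma_\Gamma\le\nu$.

Let $d\ge|S|$ and $c_\theta\ge\|\boldsymbol\theta_0\|_1$, both counting the coordinate $\eta_j$, and put
$$\sigma=c_\theta\sigma_\Gamma+\sigma_g .$$
Write $\boldsymbol\Gamma_0=\mathrm E\,\boldsymbol\Gamma(\mathbf x)$ and $\mathbf g_0=\mathrm E\,\mathbf g(\mathbf x)$. Since $p_0\psi_k(\cdot\,;\boldsymbol\theta_0)=\partial_j(p_0F_k)$, the two assumptions give
$$\boldsymbol\Gamma_0\boldsymbol\theta_0=\mathbf g_0,\qquad\|\psi_k(\cdot\,;\boldsymbol\theta_0)\|_P\le\sigma. \tag{2}$$

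**Example 2.1 (Square root graphical model).** In the model of Inouye et al. (2016), $I=(0,\infty)$ and $\phi_k=\sqrt{x_k/x_j}$ for a node $k\ne j$. The weight $h=x_j^{3/2}$ gives $F_k=x_j\sqrt{x_k}$ for these nodes, together with $F_j=-x_j^{3/2}$ and $F_{m+1}=x_j$. Assumption (A1) holds when $\Theta_{jj}>0$.

### 2.2 Median of means and robustness

The median of means (MoM) of $n$ numbers splits them into $K$ fixed blocks of size $\lfloor n/K\rfloor$, discards any remainder, and returns a median of the block averages. See Lugosi and Mendelson (2019) for a survey.

Applied entry by entry to $\boldsymbol\Gamma(\mathbf x)$, the MoM may produce an indefinite matrix. This is why Schwank et al. (2025) prefer the geometric median. Another known remedy is to project onto the positive semidefinite cone in the norm $\|\cdot\|_\infty$ (Datta and Zou, 2017; Loh and Tan, 2018). Inserting the projected matrix into the deterministic analysis of Yu et al. (2019) gives the middle row of the table. We use this matrix as our starting point.

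Error linear in $\varepsilon$ is known for particular families. For Gaussian graphical models, Loh and Tan (2018) obtain it from closed-form relations between rank correlations and covariances. General models (1) offer no such relations. For unnormalized models, Barp et al. (2019) and Eguchi (2025) limit the influence of outliers by reweighting the Stein identity. We are not aware of a finite-sample bound linear in $\varepsilon$ in the generality of (A1) and (A2).

## 3 Bounded score matching for contaminated data

### 3.1 Contamination model

A clean sample of size $n$ is drawn independently from $p_0$. An adversary who sees the whole sample replaces at most $n_c$ observations by arbitrary points of $\mathcal X$. We observe the result $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ and write $\varepsilon=n_c/n$. The high-probability events in our upper bounds depend only on the clean sample, so they cover all adversaries at once.

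### 3.2 An estimating function based on a flow

Truncating $\psi_k$ at level $1/\ell$ limits the effect of the adversary to order $\varepsilon/\ell$. It may also shift the mean by order $\ell\sigma^2$, and balancing these terms leads back to $\sqrt\varepsilon$. We need a truncation that keeps the mean at $\boldsymbol\theta_0$ exactly zero.

Let $\Phi^k_s(\mathbf x)$ be the point reached from $\mathbf x$ at time $s\in\mathbb R$ under the scalar differential equation $\dot x_j=F_k(\mathbf x)$, with $\mathbf x_{-j}$ held fixed. In Example 2.1, the flow of an edge multiplies $x_j$ by $e^{s\sqrt{x_k}}$. In general, a solution may reach an end of $I$ in finite time, and it is undefined from then on.

**Definition 3.1.** Let $f(y)=\log\dfrac{2}{1+e^{-y}}$. For a flow time $\ell>0$, set
$$G_k^\pm(\mathbf x;\boldsymbol\theta)=\exp\int_0^1f\Big(\pm\ell\,\psi_k\big(\Phi^k_{\pm\ell s}(\mathbf x);\boldsymbol\theta\big)\Big)\,ds,$$
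with $G_k^\pm=0$ if $\Phi^k_{\pm\ell}(\mathbf x)$ is undefined. The *bounded estimating function* and its sample average are
$$\Psi^\ell_k=\frac{G_k^+-G_k^-}{\ell},\qquad\overline{\boldsymbol\Psi}{}^{\ell}(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\boldsymbol\Psi^\ell(\mathbf x^{(i)};\boldsymbol\theta).$$

If $\psi_k$ were constant along the path, $\Psi_k^\ell$ would be the soft truncation $\frac2\ell\tanh(\ell\psi_k/2)$. Integrating along the path removes the bias of this truncation, thanks to the identity $f(y)-f(-y)=y$.

That identity is borrowed from Monte Carlo methods. It is the balance condition behind the acceptance rule of Barker (1965) and the switching rates of the zig-zag process (Bierkens et al., 2019; Andrieu and Livingstone, 2021). Dynamics that preserve the model were earlier used for estimation by Sohl-Dickstein et al. (2011).

### 3.3 A uniform guarantee under contamination

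**Theorem 3.2.** *Assume (A1) and (A2), and let $\ell>0$.*

*(a) For all $k$, $\mathbf x$ and $\boldsymbol\theta$, we have $|\Psi_k^\ell(\mathbf x;\boldsymbol\theta)|\le2/\ell$. Moreover, $\mathrm E\,\Psi^\ell_k(\mathbf x;\boldsymbol\theta_0)=0$.*

*(b) Let $r>0$ and $L'\ge1$, and put $b=rd\nu$ and $v=\sigma+2b$. With probability at least $1-(m+1)e^{-L'}$, every $\boldsymbol\Delta$ with $S(\boldsymbol\Delta)\subseteq S$ and $\|\boldsymbol\Delta\|_\infty\le r$ satisfies*
$$\big\|\overline{\boldsymbol\Psi}{}^{\ell}(\boldsymbol\theta_0+\boldsymbol\Delta)-\boldsymbol\Gamma_0\boldsymbol\Delta\big\|_\infty\le16v\sqrt{\frac{L'}n}+32\,\ell bv+\frac6\ell\Big(\varepsilon+\frac{L'}n\Big). \tag{3}$$

The vector $\boldsymbol\Gamma_0\boldsymbol\Delta$ is the gradient of the ordinary population loss. Conditions on $\boldsymbol\Gamma_0$ therefore remain the relevant ones, and no assumption on a reweighted matrix is needed. Uniformity in $\boldsymbol\Delta$ allows us to evaluate (3) at estimates that the adversary has influenced.

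### 3.4 Choice of the flow time $\ell$

The bias term $32\ell bv$ in (3) shrinks with the current error $r$, whereas the bias of ordinary truncation persists at $r=0$. Each time the error is halved, we can afford to double $\ell$, which in turn halves the effect of the outliers. The estimator below repeats this step.

## 4 Application to high-dimensional graphical models

The remaining assumption is the irrepresentability condition of Schwank et al. (2025), imposed only on the block of node $j$.

**(A3)** The matrix $\boldsymbol\Gamma_{0,SS}$ is invertible, and for some $\alpha\in(0,1]$ and $c_\Gamma<\infty$,
$$\|\boldsymbol\Gamma_{0,S^cS}\boldsymbol\Gamma_{0,SS}^{-1}\|_{\infty,\infty}\le1-\alpha,\qquad\|\boldsymbol\Gamma_{0,SS}^{-1}\|_{\infty,\infty}\le c_\Gamma .$$

For $\delta\in(0,1)$, put
$$L=\log\frac{3(m+1)^3}{\delta},\qquad\rho=\sqrt{\varepsilon+L/n},\qquad\kappa=\frac{d\,c_\Gamma\nu}{\alpha}.$$

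**Definition 4.1.** Given $\lambda>0$, compute $\hat{\boldsymbol\theta}(\lambda)$ as follows.

1. Let $\tilde{\boldsymbol\Gamma}$ and $\hat{\mathbf g}$ be the entrywise MoMs of the $\boldsymbol\Gamma(\mathbf x^{(i)})$ and $\mathbf g(\mathbf x^{(i)})$, with $K=\lceil4(n_c+L)\rceil$ blocks. Take a positive semidefinite matrix nearest to $\tilde{\boldsymbol\Gamma}$ in $\|\cdot\|_\infty$, add $\sigma_\Gamma\rho$ to its diagonal, and call the result $\hat{\boldsymbol\Gamma}$.
2. Let $N\ge0$ be the least integer with $2^N\lambda\ge450\sigma\rho/\alpha$. Put $\lambda_t=2^{N-t}\lambda$ and $\ell_t=96\rho^2/(\alpha\lambda_t)$.
3. For $t=0,\dots,N$, let
$$\hat{\boldsymbol\theta}_t=\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^{m+1}}\ \tfrac12\boldsymbol\theta^\top\hat{\boldsymbol\Gamma}\boldsymbol\theta-\mathbf c_t^\top\boldsymbol\theta+\lambda_t\|\boldsymbol\theta\|_1,$$
where $\mathbf c_0=\hat{\mathbf g}$ and $\mathbf c_t=\hat{\boldsymbol\Gamma}\hat{\boldsymbol\theta}_{t-1}-\overline{\boldsymbol\Psi}{}^{\ell_t}(\hat{\boldsymbol\theta}_{t-1})$ for $t\ge1$. Return $\hat{\boldsymbol\theta}(\lambda)=\hat{\boldsymbol\theta}_N$.

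Each problem in step 3 is strictly convex and has a unique solution. Correcting the linear term of a fixed loss by a more accurate gradient is a device from distributed estimation (Jordan et al., 2019). Iterating with robust gradients follows Prasad et al. (2020).

In the setting of the theorem below, $N\le\log_2n$. The cost per node is then one semidefinite program, $N+1$ lasso problems, and $O(nm\log n)$ integrals along scalar flows. An absolute accuracy of $\rho^2$ in each $G_k^\pm$ suffices. No joint or conditional normalizing constant is evaluated.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose node $j$ satisfies (A1)–(A3), and at most $n_c=\varepsilon n$ observations are corrupted. If*
$$\varepsilon+\frac Ln\le\frac14\qquad\text{and}\qquad\lambda\ge\frac{C\sigma}{\alpha}\left(\sqrt{\frac Ln}+\min\{\sqrt\varepsilon,\ \kappa\varepsilon\}\right), \tag{4}$$
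*then, with probability at least $1-\delta/m$,*
$$S(\hat{\boldsymbol\theta}(\lambda))\subseteq S\qquad\text{and}\qquad\|\hat{\boldsymbol\theta}(\lambda)-\boldsymbol\theta_0\|_\infty\le2c_\Gamma\lambda. \tag{5}$$
*If all nodes satisfy these hypotheses, then (5) holds at all nodes simultaneously with probability at least $1-\delta$.*

In the latter case the signed graph is recovered exactly once every nonzero interaction exceeds $2c_\Gamma\lambda$ in absolute value. Averaging the two estimates of each $\Theta_{jk}$ yields a symmetric matrix with the same guarantees. The proof allows $C=2\cdot10^6$, which we have not tried to reduce.

To compare with Schwank et al. (2025, Theorem 4.3), let $V_\Gamma$ and $V_g$ be the sums of the variances of all entries of $\boldsymbol\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$ over all nodes. Their theorem ties the number of outliers to the confidence level. After solving for this, with $\rho_0^2=\varepsilon+\log(e/\delta)/n$, its requirement and error bound are of the form
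$$\frac{d\,c_\Gamma\sqrt{V_\Gamma}}{\alpha}\,\rho_0\lesssim1\qquad\text{and}\qquad\frac{c_\Gamma}{\alpha}\big(c_\theta\sqrt{V_\Gamma}+\sqrt{V_g}\big)\rho_0,$$
with $c_\theta$ defined there from $\boldsymbol\Theta$ alone. Already for independent standard Gaussian variables, $V_\Gamma\asymp m^3$. Theorem 4.2 replaces these sums by maxima, at the price of $\log m$, and has no requirement of the first kind. For bounded degree and model constants, it retains the clean rate $\sqrt{L/n}$ with of order $\sqrt{nL}$ outliers. A bound containing $\sqrt\varepsilon$ does so only with of order $L$ outliers.

## 5 Lower bounds

Call a node *$(d,B)$-regular* if it satisfies (A1)–(A3) with $h\equiv1$, $|S|\le d$, $\alpha=1/2$, and with $c_\theta,c_\Gamma,\nu,\sigma_g$ all at most $B$.

**Theorem 5.1.** *There are absolute constants $B,c>0$ such that the following holds whenever $3\le d\le m$, $0<\delta<1/4$ and $\varepsilon+L/n\le1/4$.*

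*(a) There is a model (1) on $\mathbb R^m$ with smooth statistics, and a finite set of parameters under each of which node $1$ is $(d,B)$-regular, with this property. For every estimator of the block of node $1$, some parameter in the set and some adversary make*
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|_\infty\ge c\Big(\sqrt{L/n}+\min\{\sqrt\varepsilon,\ d\varepsilon\}\Big)$$
*hold with probability greater than $\delta$.*

*(b) If $\varepsilon\ge d^{-2}$, the same is true with all nodes $(d,B)$-regular. If $\varepsilon<d^{-2}$, it is true with all nodes $(d,B)$-regular and $\sqrt d\,\varepsilon$ in place of $d\varepsilon$.*

By part (a), the nodewise rate of Theorem 4.2 is minimax optimal jointly in $n,m,d,\varepsilon$ and $\delta$. When all nodes are regular, part (b) shows that the rate is still optimal if $d$ is bounded, if $\varepsilon\ge d^{-2}$, or if the sampling term dominates. In the remaining range the contamination terms differ by a factor of at most $\sqrt d$.

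These are statements about the worst model allowed by the assumptions. The hard model has statistics that are nearly collinear outside a rare event. Particular families, such as the Gaussian one, can admit a better dependence on $d$.

## 6 Conclusion and future work

Irrepresentability and second moments suffice for robust score matching with logarithmically many observations and a constant fraction of outliers. They also suffice for an error that is linear in a small contamination level, and the resulting nodewise rate cannot be improved.

Our estimator does not exploit the symmetry of $\boldsymbol\Theta$. We have not determined the best power of $d$ when all nodes are regular and $\varepsilon<d^{-2}$. The tuning uses upper bounds on $n_c$, $\sigma_\Gamma$ and $\sigma$ and a lower bound on $\alpha$, and the smallest admissible $\lambda$ also depends on $\kappa$. Data-driven tuning and a numerical study are left for future work.

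# Appendix

## A Proof of Theorem 3.2

Fix $k$ and $\ell$ and drop them as indices. Write $\psi_\theta=\psi(\cdot\,;\boldsymbol\theta)$ and $\psi_0=\psi(\cdot\,;\boldsymbol\theta_0)$, and likewise $\Psi_\theta$ and $\Psi_0$. The function $f$ satisfies
$$f\le\log2,\quad f(0)=0,\quad 0<f'<1,\quad f'(0)=\tfrac12,\quad|f''|\le\tfrac14,\quad f(y)-f(-y)=y. \tag{6}$$

For $s\in[0,1]$ and a function $w$ on $\mathcal X$, define
$$(T_s^{\theta,\pm}w)(\mathbf x)=\exp\Big(\int_0^sf\big(\pm\ell\psi_\theta(\Phi_{\pm\ell a}\mathbf x)\big)\,da\Big)\,w(\Phi_{\pm\ell s}\mathbf x),$$
with value $0$ if $\Phi_{\pm\ell s}\mathbf x$ is undefined. Let $W_s^{\theta,\pm}=T_s^{\theta,\pm}1$. Then $0\le W_s^{\theta,\pm}\le2$ and $G^\pm=W_1^{\theta,\pm}$.

We omit the superscript $\theta$ when $\boldsymbol\theta=\boldsymbol\theta_0$, and set $A^\pm w=\int_0^1T_s^\pm w\,ds$. All these operators are linear and preserve nonnegativity. Replacing $F$ by $-F$ reverses the flow and changes the sign of $\psi$. It therefore suffices to prove the next two lemmas for the sign $+$.

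**Lemma A.1.** *Let $s\in[0,1]$.*

*(i) $\mathrm E[T_s^\pm w]=\mathrm E[wW_s^\mp]$ for nonnegative or integrable $w$.*

*(ii) $\mathrm E|A^\pm w|\le2\,\mathrm E|w|$ and $\|A^\pm w\|_P\le2\|w\|_P$.*

*(iii) $|W_s^\pm-1|\le\ell A^\pm|\psi_0|$ pointwise.*

*Proof.* On $\{F=0\}$ the flow is stationary and $\psi_0=0$, so $T_s^\pm w=w$ there.

Now fix $\mathbf x_{-j}$ and a connected component of $\{x_j\in I:F\ne0\}$. The substitution $u=\int^{x_j}dy/F(y)$ is a $C^1$ diffeomorphism from this component onto an open interval $\mathcal U$. It turns the flow into translation. It turns $p_0\,dx_j$ into $q(u)\,du$, where $q=p_0|F|$. The function $\log q$ is locally Lipschitz, and almost everywhere
$$(\log q)'=F\,\partial_j\log p_0+\partial_jF=\psi_0 .$$

If an endpoint of the component lies in $I$, then $F$ vanishes there and $\int dy/|F|$ diverges, because $F$ is locally Lipschitz. So a finite endpoint of $\mathcal U$ corresponds to an end of $I$. At such an endpoint the flow ceases to exist, and $q\to0$ by (A1).

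For $u,u+\ell s\in\mathcal U$, the last identity in (6) gives
$$\frac{W_s^+(u)}{W_s^-(u+\ell s)}=\exp\int_0^s\ell\,\psi_0(u+\ell a)\,da=\frac{q(u+\ell s)}{q(u)}.$$
Equivalently,
$$q(u)W_s^+(u)=q(u+\ell s)W_s^-(u+\ell s). \tag{7}$$
Multiply by $w(u+\ell s)$ and integrate over $u\in\mathcal U\cap(\mathcal U-\ell s)$. Since $W_s^\pm$ vanishes where the corresponding flow is undefined, this yields $\int_{\mathcal U}q\,T_s^+w=\int_{\mathcal U}q\,wW_s^-$. Summing over components and integrating over $\mathbf x_{-j}$ proves (i).

By (i), $\mathrm E|T_s^+w|\le2\mathrm E|w|$. Also $(T_s^+w)^2\le2T_s^+(w^2)$, so $\|T_s^+w\|_P\le2\|w\|_P$. Minkowski's inequality gives (ii).

While the flow exists, $a\mapsto W_a^+$ is locally absolutely continuous, with derivative $T_a^+[f(\ell\psi_0)]$. If the flow ends at a finite time, then (7) gives $W_a^+(u)\le2q(u+\ell a)/q(u)\to0$ as that time is approached. From then on $W_a^+=0$. In either case $|W_s^+-1|\le\int_0^sT_a^+|f(\ell\psi_0)|\,da$. Since $|f(y)|\le|y|$, this proves (iii). ∎

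Let $\mathcal B=\{\boldsymbol\Delta:S(\boldsymbol\Delta)\subseteq S,\ \|\boldsymbol\Delta\|_\infty\le r\}$. For $\boldsymbol\theta=\boldsymbol\theta_0+\boldsymbol\Delta$ with $\boldsymbol\Delta\in\mathcal B$, put
$$z=\psi_\theta-\psi_0=\sum_{l\in S}\Gamma_{kl}\Delta_l,\qquad Z=r\sum_{l\in S}|\Gamma_{kl}|,\qquad V=|\psi_0|+2Z .$$
Then $|z|\le Z$. By (A2) and (2), $\|Z\|_P\le b$ and $\|V\|_P\le v$.

**Lemma A.2.** *Let $R^\pm=\frac\ell2A^\pm[Z(V+A^\pm V)]$. Then $\mathrm ER^\pm\le3\ell bv$. Outside a null set that does not depend on $\boldsymbol\Delta\in\mathcal B$,*
$$|W_s^{\theta,\pm}-1|\le\ell A^\pm V\quad(0\le s\le1),\qquad\Big|\frac{W_1^{\theta,\pm}-W_1^\pm}{\ell}\mp\frac12A^\pm z\Big|\le R^\pm .$$

*Proof.* We omit the superscript $+$. Let $D_\theta=f(\ell\psi_\theta)-f(\ell\psi_0)$. If $\Phi_{\ell s}\mathbf x$ exists, differentiating $a\mapsto(T_aW^\theta_{s-a})(\mathbf x)$ gives Duhamel's formula
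$$W_s^\theta-W_s=\int_0^sT_a\big[D_\theta W^\theta_{s-a}\big]\,da. \tag{8}$$
If it does not exist, both sides of (8) vanish.

Since $|D_\theta|\le\ell Z$ and $W^\theta\le2$, formula (8) gives $|W_s^\theta-W_s|\le2\ell AZ$. Together with Lemma A.1(iii), this proves the first inequality at every point, with a possibly infinite right-hand side.

By (6), $|D_\theta-\ell z/2|\le\frac{\ell^2}4Z(|\psi_0|+Z)\le\frac{\ell^2}4ZV$. Hence
$$\Big|D_\theta W^\theta_{1-a}-\frac{\ell z}2\Big|\le2\Big|D_\theta-\frac{\ell z}2\Big|+\frac{\ell Z}2\,|W_{1-a}^\theta-1|\le\frac{\ell^2}2Z(V+AV).$$
Inserting this into (8) with $s=1$ proves the second inequality wherever $AZ<\infty$, which holds almost surely.

Finally, Lemma A.1(ii) and the Cauchy–Schwarz inequality give $\mathrm ER\le\ell\|Z\|_P\|V+AV\|_P\le3\ell bv$. ∎

We will use the inequality of Bousquet (2002). Let $Y=\sup_{w\in\mathcal F}|P_nw|$, where $P_n$ is the average over $n$ i.i.d. observations. Suppose $\mathcal F$ is a countable class of centered functions with $|w|\le U$ and $\|w\|_P\le\varsigma$. Then, with probability at least $1-e^{-L'}$,
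$$Y\le\mathrm EY+\sqrt{\frac{2L'(\varsigma^2+2U\,\mathrm EY)}{n}}+\frac{UL'}{3n}\le2\,\mathrm EY+\varsigma\sqrt{\frac{2L'}n}+\frac{4UL'}{3n}. \tag{9}$$

*Proof of Theorem 3.2.* Part (a) follows from $G^\pm\in[0,2]$ and from Lemma A.1(i) with $w=1$ and $s=1$.

For part (b), let $\bar A=(A^++A^-)/2$ and $R=R^++R^-$. Lemma A.2 gives, for all $\boldsymbol\Delta\in\mathcal B$,
$$\Big|\Psi_\theta-\Psi_0-\sum_{l\in S}\Delta_l\,\bar A\Gamma_{kl}\Big|\le R,\qquad\mathrm ER\le6\ell bv,\qquad\|\Psi_\theta\|_P\le4v. \tag{10}$$

*Bias.* We have $\mathrm Ez=(\boldsymbol\Gamma_0\boldsymbol\Delta)_k$. By Lemma A.1,
$$|\mathrm EA^\pm z-\mathrm Ez|=\Big|\int_0^1\mathrm E\big[z(W_s^\mp-1)\big]ds\Big|\le2\ell b\sigma .$$
With (10) and part (a), this gives $|\mathrm E\Psi_\theta-(\boldsymbol\Gamma_0\boldsymbol\Delta)_k|\le8\ell bv$.

*Fluctuation.* Let $P_n$ average over the clean sample, and put $Y=\sup_{\boldsymbol\Delta\in\mathcal B}|(P_n-\mathrm E)\Psi_\theta|$. Since $\Psi_\theta(\mathbf x)$ is continuous in $\boldsymbol\theta$, the supremum may be taken over a countable set. By (10),
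$$Y\le|(P_n-\mathrm E)\Psi_0|+r\sum_{l\in S}|(P_n-\mathrm E)\bar A\Gamma_{kl}|+P_nR+\mathrm ER .$$
Because $\|\bar A\Gamma_{kl}\|_P\le2\nu$, it follows that
$$\mathrm EY\le\frac{4v+2b}{\sqrt n}+12\ell bv\le\frac{5v}{\sqrt n}+12\ell bv .$$
Apply (9) with $U=4/\ell$ and $\varsigma=4v$. With probability at least $1-e^{-L'}$,
$$Y\le16v\sqrt{L'/n}+24\ell bv+\frac{6L'}{n\ell}.$$

*Corruption.* By part (a), replacing $n_c$ observations changes the average of $\Psi_\theta$ by at most $4\varepsilon/\ell$, for every $\boldsymbol\theta$.

Adding the three bounds and taking a union bound over $k$ proves (3). ∎

## B Proof of Theorem 4.2

The first lemma is the standard MoM argument.

**Lemma B.1.** *If $\rho\le1/2$, then with probability at least $1-(m+1)(m+2)e^{-L}$,*
$$\|\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma_0\|_\infty\le37\sigma_\Gamma\rho,\qquad\|\hat{\mathbf g}-\mathbf g_0\|_\infty\le18\sigma_g\rho .$$

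*Proof.* We have $K\le n$ and $K\le5n\rho^2$. Each block has at least $n/(2K)$ elements.

Consider one entry, with variance at most $\varsigma^2$. By Chebyshev's inequality, a clean block average deviates from the mean by more than $8\varsigma\sqrt{K/n}$ with probability at most $1/32$. By Chernoff's bound, this happens in at least $K/4$ blocks with probability at most $(e/8)^{K/4}\le e^{-L}$.

The adversary alters at most $n_c\le K/4$ blocks. Outside the exceptional event, more than half of the observed block averages are thus within $8\varsigma\sqrt{K/n}\le18\varsigma\rho$ of the mean, and so is their median. Take a union bound over all entries.

Since $\boldsymbol\Gamma_0$ is positive semidefinite, the projection at most doubles the error. The diagonal shift adds $\sigma_\Gamma\rho$. ∎

The second lemma is a primal–dual witness argument (Wainwright, 2009). The second term of the minimum in (11) corresponds to its usual form, used by Lin et al. (2016) and Yu et al. (2019). The first term removes the degree. It relies on an a priori $\ell_1$ bound, in the spirit of the analysis of CLIME by Cai et al. (2011).

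**Lemma B.2.** *Assume (A3), and let $\lambda>0$. Let $\mathbf H$ be positive definite with $\|\mathbf H-\boldsymbol\Gamma_0\|_\infty\le\gamma$, and put $\boldsymbol\xi=\mathbf H\boldsymbol\theta_0-\mathbf c$. Suppose*
$$\|\boldsymbol\xi\|_\infty\le\frac{\alpha\lambda}4,\qquad\gamma\,\min\{3c_\theta,\ 2dc_\Gamma\lambda\}\le\frac{\alpha\lambda}4. \tag{11}$$
*Then the minimizer of $Q(\boldsymbol\theta)=\frac12\boldsymbol\theta^\top\mathbf H\boldsymbol\theta-\mathbf c^\top\boldsymbol\theta+\lambda\|\boldsymbol\theta\|_1$ is supported in $S$ and lies within $2c_\Gamma\lambda$ of $\boldsymbol\theta_0$ in $\|\cdot\|_\infty$.*

*Proof.* Let $\tilde{\boldsymbol\theta}=\boldsymbol\theta_0+\boldsymbol\Delta$ minimize $Q$ among vectors supported in $S$. Put $\mathbf e=\boldsymbol\xi+(\mathbf H-\boldsymbol\Gamma_0)\boldsymbol\Delta$, so that $\mathbf H\tilde{\boldsymbol\theta}-\mathbf c=\boldsymbol\Gamma_0\boldsymbol\Delta+\mathbf e$. Optimality gives a subgradient $\mathbf s$ with $\|\mathbf s\|_\infty\le1$ and
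$$\boldsymbol\Delta_S=-\boldsymbol\Gamma_{0,SS}^{-1}(\mathbf e_S+\lambda\mathbf s). \tag{12}$$

We claim that $\gamma\|\boldsymbol\Delta\|_1\le\alpha\lambda/4$. First,
$$0\ge Q(\tilde{\boldsymbol\theta})-Q(\boldsymbol\theta_0)\ge\boldsymbol\xi^\top\boldsymbol\Delta+\lambda\big(\|\boldsymbol\Delta\|_1-2c_\theta\big)\ge\lambda\big(\tfrac34\|\boldsymbol\Delta\|_1-2c_\theta\big).$$
So $\|\boldsymbol\Delta\|_1\le3c_\theta$, which proves the claim if the minimum in (11) is its first term.

Otherwise $\gamma dc_\Gamma\le1/8$, and (12) gives $\|\boldsymbol\Delta\|_\infty\le\frac54c_\Gamma\lambda+\frac18\|\boldsymbol\Delta\|_\infty$. Then $\|\boldsymbol\Delta\|_1\le2dc_\Gamma\lambda$, and the claim follows again.

Thus $\|\mathbf e\|_\infty\le\alpha\lambda/2$. By (12), $\|\boldsymbol\Delta\|_\infty\le\frac32c_\Gamma\lambda$. By (12) and (A3),
$$\|(\mathbf H\tilde{\boldsymbol\theta}-\mathbf c)_{S^c}\|_\infty\le(1-\alpha)\Big(1+\frac\alpha2\Big)\lambda+\frac{\alpha\lambda}2<\lambda .$$
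So $\tilde{\boldsymbol\theta}$ satisfies the optimality conditions of the unrestricted problem, whose minimizer is unique. ∎

*Proof of Theorem 4.2.* Take $C=2\cdot10^6$ and write $e_t=\alpha\lambda_t$. We show by induction that
$$S(\hat{\boldsymbol\theta}_t)\subseteq S,\qquad\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta_0\|_\infty\le2c_\Gamma\lambda_t. \tag{13}$$
We work on the event of Lemma B.1, and apply Lemma B.2 with $\mathbf H=\hat{\boldsymbol\Gamma}$ and $\gamma=37\sigma_\Gamma\rho$.

*Initial step.* By (2), $\|\hat{\boldsymbol\Gamma}\boldsymbol\theta_0-\hat{\mathbf g}\|_\infty\le37\sigma\rho$. Also $3\gamma c_\theta\le111\sigma\rho$. Since $e_0\ge450\sigma\rho$, both are at most $e_0/4$. This gives (13) for $t=0$, and we may assume $N\ge1$.

*Consequences of $N\ge1$.* By the choice of $N$, we have $\alpha\lambda<450\sigma\rho$ and $e_0<900\sigma\rho$. With (4),
$$\sqrt{L/n}+\min\{\sqrt\varepsilon,\kappa\varepsilon\}<450\rho/C\le\rho/2 .$$
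Since $\sqrt{L/n}+\sqrt\varepsilon\ge\rho$, the minimum must equal $\kappa\varepsilon$. Also $L/n\le\rho^2/4$, so $\rho^2\le\frac43\varepsilon$. Put $L_t=4^{N-t}L$. Then, for $0\le t\le N$,
$$\kappa\rho\le\frac{600}C,\qquad\sigma\kappa\rho^2\le\frac{2e_t}C,\qquad\sigma\sqrt{\frac{L_t}n}\le\frac{e_t}C,\qquad\frac{L_t}n\le\rho^2. \tag{14}$$
The last inequality follows from the third and $e_t<900\sigma\rho$. For $t=0$ it shows that $N\le\log_2n$.

*The good event.* For $t=1,\dots,N$, apply Theorem 3.2(b) with the nonrandom values $\ell=\ell_t$, $L'=L_t$ and $r=r_t:=2c_\Gamma\lambda_{t-1}$. Since $\sum_te^{-L_t}\le2e^{-L}$, the total failure probability, including that of Lemma B.1, is at most $(m+1)(m+4)e^{-L}\le\delta/m$.

*Induction step.* Assume (13) at $t-1$, and let $\boldsymbol\Delta=\hat{\boldsymbol\theta}_{t-1}-\boldsymbol\theta_0$. Then (3) applies to $\boldsymbol\Delta$, with
$$b=r_td\nu=4\kappa e_t\le1800\,\kappa\rho\sigma\le\sigma,\qquad v\le3\sigma .$$
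The residual in Lemma B.2 is
$$\boldsymbol\xi=\hat{\boldsymbol\Gamma}\boldsymbol\theta_0-\mathbf c_t=\big(\overline{\boldsymbol\Psi}{}^{\ell_t}(\hat{\boldsymbol\theta}_{t-1})-\boldsymbol\Gamma_0\boldsymbol\Delta\big)-(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma_0)\boldsymbol\Delta .$$
The last term has norm at most $37\nu\rho\,dr_t=148\kappa\rho e_t$. Using $\ell_t=96\rho^2/e_t$ and (14), we obtain
$$\|\boldsymbol\xi\|_\infty\le48\sigma\sqrt{\frac{L_t}n}+36864\,\sigma\kappa\rho^2+\frac{e_t}8+148\kappa\rho e_t\le\Big(\frac18+\frac{162576}C\Big)e_t\le0.21\,e_t .$$
Errors of size $\rho^2$ in the $G_k^\pm$ would add at most $2\rho^2/\ell_t=e_t/48$, which keeps the total below $e_t/4$.

Finally, $2\gamma dc_\Gamma\lambda_t\le74\kappa\rho e_t\le e_t/4$. So (11) holds, and Lemma B.2 gives (13) at $t$.

The case $t=N$ is (5). A union bound over the nodes gives the last assertion. ∎

## C Proof of Theorem 5.1

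A sum of two terms is at most twice the larger one, so we may treat the two terms separately.

### C.1 The sampling term

Take the Gaussian model, with $t_{jj}=x_j^2/2$, $t_{jk}=x_jx_k$ for $j<k$, $t_j=x_j$ and $\boldsymbol\eta=\mathbf 0$. Let $P_1$ have $\boldsymbol\Theta=\mathbf I$. For $2\le k\le m$, let $P_k$ have in addition $\Theta_{1k}=\Theta_{k1}=a$, where
$$a^2=\frac{L_*}{5n},\qquad L_*=\log\frac{m-1}\delta\asymp L .$$
Since $L_*\le L\le n/4$, we have $a\le1/4$.

At every node, $\boldsymbol\Gamma_0=\operatorname{diag}(\boldsymbol\Theta^{-1},1)$, $|S|\le2$ and $\boldsymbol\Gamma_{0,S^cS}=\mathbf 0$. So all nodes are $(d,B)$-regular for an absolute $B$. Moreover,
$$\mathrm{KL}(P_k\|P_1)=\frac{a^2}{1-a^2}+\frac12\log(1-a^2)\le a^2 .$$

Let $E_k$ be the event that the estimate is at distance less than $a/2$ from the first block of the parameter of $P_k$. These events are disjoint. Suppose $P_k^n(E_k)\ge1-\delta$ for all $k$. Then some $k\ge2$ has $P_1^n(E_k)\le\delta/(m-1)$. The data processing inequality gives
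$$L_*/5=na^2\ge(1-\delta)L_*-\log2\ge L_*/4,$$
a contradiction. So for some $k$ the error is at least $a/2$ with probability greater than $\delta$.

### C.2 The contamination term

Assume $\varepsilon>0$. We use the usual two-point principle (compare Chen et al., 2018).

Suppose $\mathrm{TV}(P_+,P_-)\le\varepsilon/2$, and the first blocks of the two parameters are $2a$ apart. Couple the two samples optimally, observation by observation. By Markov's inequality, they differ in at most $n_c$ places with probability at least $1/2$. On that event an adversary can turn the sample from $P_+$ into the one from $P_-$. So under one of the two parameters, the error is at least $a$ with probability at least $1/4$. It remains to construct such a pair.

**The model.** Fix an integer $1\le D\le d-2$ and $\tau\in(0,1]$, to be chosen below. Let $J=\{1\}$ for part (a) and $J=\{1,\dots,D\}$ for part (b).

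Choose $\omega_0\in[\sqrt D,2\sqrt D]$ and $\omega_1,\dots,\omega_{m+1}\in[1,2]$, all linearly independent over $\mathbb Q$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$u_k(y)=\frac{\sin(\omega_ky)}{\omega_k}\quad(k\ge1),\qquad w(y)=\chi(y)\sin(\omega_0y).$$
For $1\le j\le m$ and $1\le k\le m+1$, define
$$f_{jk}=\begin{cases}1\{j\in J\}\,\big(u_k-\frac1D\sum_{l=1}^Du_l+w\big),& j,k\le D,\\[2pt] u_k,&\text{otherwise.}\end{cases}$$
The point of this choice is that $\frac1D\sum_{k\le D}f_{jk}=w$ for $j\in J$.

Let $M,\gamma>0$. For $j<k$, let $M_{jk}=M$ if $k=D+1$, and $M_{jk}=1$ otherwise. The statistics are
$$\begin{aligned}t_{jk}&=f_{jk}(x_j)+f_{kj}(x_k)+M_{jk}\big(\chi(x_j)-\chi(x_k)\big)^2\qquad(j<k),\\ t_{jj}&=f_{jj}(x_j),\\ t_j&=u_{m+1}(x_j)+\tfrac12\gamma^2x_j^2+b_0\,1\{j=D+1\}\,\chi(x_j).\end{aligned}$$
Here $b_0$ is determined by
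$$e^{-b_0}\Big(\frac1{2\pi}\int_0^{2\pi}e^{\tau\sin y}dy\Big)^{|J|}=\frac{\pi_0}{1-\pi_0},\qquad\pi_0=\frac1{36D^2}.$$

**The two parameters.** Under $P_\pm$, let $\eta_j=1$ for all $j$. Let $\Theta_{j,D+1}=1/D$ for $j\le D$, and $\Theta_{jk}=\pm\tau/D$ for $j,k\le D$. All other entries vanish.

Every block has at most $D+2\le d$ nonzero entries and $\ell_1$ norm at most $3$. The two first blocks are $2\tau/D$ apart. Assumption (A1) holds because of the Gaussian factor.

**A limit.** We let $\gamma\to0$ and then $M\to\infty$, with everything else fixed. Consider the bits $z_j=1\{x_j>0\}$ and the angles $U_{jk}=\omega_kx_j\bmod2\pi$, for $0\le k\le m+1$.

Under $N(\mathbf 0,\gamma^{-2}\mathbf I)$, these converge in law to independent fair bits and uniform angles. Indeed, a nontrivial character of the angles of node $j$ equals $e^{i\omega x_j}$ with $\omega\ne0$. Its Gaussian integral over either half-line tends to $0$ by the Riemann–Lebesgue lemma. In addition, the probability that some $x_j$ lies in $[0,1]$ tends to $0$, and all moments of $\gamma^2x_j$ tend to $0$.

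The densities of $P_\pm$ with respect to this Gaussian are bounded above and below, uniformly in $\gamma$. The functions $\phi_k$ and $g_k$ are uniformly bounded, apart from the vanishing terms $\gamma^2x_j$ and $\gamma^2$. When no $x_j$ lies in $[0,1]$, the unnormalized densities and the remaining parts of $\phi_k$ and $g_k$ are fixed continuous functions of the bits and angles. So $\mathrm{TV}(P_+,P_-)$ and the first two moments of $\boldsymbol\Gamma(\mathbf x)$ and $\mathbf g(\mathbf x)$ converge to the corresponding quantities for bits and angles. Terms containing $\chi'$ or $\chi''$ disappear, so the limits of $\phi_k$ and $g_k$ do not involve $M$.

Letting $M\to\infty$ then forces $z_1=\dots=z_{D+1}=:z$. The laws converge in total variation to limits $P_\pm^*$ with the following description.

- The common bit has $P^*_\pm(z=1)=\pi_0$, by the choice of $b_0$. The remaining bits are fair and independent.
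- Given the bits, all angles are independent.
- For $j\in J$, the angle $U_{j0}$ has conditional density proportional to $\exp(\mp\tau z\sin U)$.
- Every other angle has density proportional to $\exp(-c'\sin U)$, for some $c'\in[0,1]$ that depends on neither the bits nor the sign. For $U_{jk}$ with $1\le j,k\le D$, we have $c'=0$.

Under each of these densities, $\mathrm E\cos U=0$ and $\mathrm E\cos^2U\ge e^{-2}/2$.

**Regularity in the limit.** Consider a node with $j\in J$ or $j>D$. These include node $1$ in part (a), and all nodes in part (b). For $j\in J$ and $k\le D$,
$$-\phi_k=\cos U_{jk}-\frac1D\sum_{l=1}^D\cos U_{jl}+z\,\omega_0\cos U_{j0}.$$
In all other cases $-\phi_k=\cos U_{jk}$.

Thus $|\phi_k|\le2+2\sqrt D\,z$, and similarly $|g_k|\le4+4Dz$. Since $\pi_0D^2\le1$, the quantities $\mathrm E\,\Gamma_{kl}^2$ and $\mathrm E\,g_k^2$ are bounded by absolute constants.

For $j>D$, the matrix $\boldsymbol\Gamma_0$ is diagonal, with diagonal entries at least $e^{-2}/2$. For $j\in J$ the same is true, except that the leading $D\times D$ block is
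$$\frac12\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}D\Big)+\mu\,\frac{\mathbf 1\mathbf 1^\top}D,\qquad\mu=D\pi_0\omega_0^2\,\mathrm E[\cos^2U_{j0}\mid z=1]\ge\frac{e^{-2}}{72}.$$
The inverse of this block is $2(\mathbf I-\mathbf 1\mathbf 1^\top/D)+\mathbf 1\mathbf 1^\top/(\mu D)$, whose absolute row sums are at most $4+1/\mu$. All its indices lie in $S$.

So in the limit $\boldsymbol\Gamma_{0,S^cS}=\mathbf 0$, and $c_\Gamma$ is bounded by an absolute constant. By continuity, these nodes are $(d,B)$-regular for an absolute $B$, once $M$ is large and then $\gamma$ is small.

**Distance in the limit.** The laws $P_\pm^*$ differ only in the distribution of $(U_{j0})_{j\in J}$ given $z=1$. For one such angle, the Kullback–Leibler divergence is $2\tau|\mathrm E\sin U|$. This is at most $2\tau^2$, because $\mathrm E\sin U$ vanishes at $\tau=0$ and its derivative in $\tau$ has absolute value $\operatorname{Var}(\sin U)\le1$. Pinsker's inequality gives
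$$\mathrm{TV}(P_+^*,P_-^*)\le\pi_0\min\{1,\ \tau\sqrt{|J|}\}. \tag{15}$$

**Choice of $D$ and $\tau$.** Note that $d-2\ge d/3$.

If $\varepsilon\ge d^{-2}$, take $D=\min\{d-2,\lceil\varepsilon^{-1/2}\rceil\}$ and $\tau=1$. Then $\frac13\varepsilon^{-1/2}\le D\le2\varepsilon^{-1/2}$. So (15) is at most $\varepsilon/4$, and $\tau/D\ge\sqrt\varepsilon/2$.

If $\varepsilon<d^{-2}$, take $D=d-2$ and $\tau=D^2\varepsilon/\sqrt{|J|}\le1$. Then (15) is at most $\varepsilon/36$, and $\tau/D=D\varepsilon/\sqrt{|J|}$. This is at least $d\varepsilon/3$ in part (a), and at least $\sqrt{d/3}\,\varepsilon$ in part (b).

In both cases, taking $M$ large and then $\gamma$ small gives the required regularity together with $\mathrm{TV}(P_+,P_-)\le\varepsilon/2$. The two-point principle with $a=\tau/D$ completes the proof. ∎
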